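# A Correlation Inequality for Averaged Uncertainty over Arbitrary Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust regression over averaged uncertainty gives equal weight to all perturbations in a convex set. We show that this weighting, and every other log-concave one, obeys the Gaussian correlation inequality up to a universal dilation. If $\mu$ is an even log-concave probability measure and $K_1,\dots,K_m$ are symmetric convex sets, then
$$\mu\big(10\,(K_1\cap\dots\cap K_m)\big)\ \ge\ \mu(K_1)\cdots\mu(K_m).$$
The constant depends on neither the dimension nor $m$, and it cannot be lowered below $e$. Without symmetry, we prove a recentered inequality with exponent arbitrarily close to one. The symmetric inequality follows from a covering theorem: up to a constant change of radius, the information needed to locate a log-concave vector in any norm is determined by the mass of its heaviest ball. This theorem also gives, up to a universal factor, the smallest error with which $N$ scenarios can replace a convex uncertainty set, for every $N$ and every norm.

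## 1 Introduction

Robust regression fits a model that remains accurate when the data matrix is perturbed within an uncertainty set $\mathcal U$. Bertsimas and Ma (2023) proposed averaging the loss over $\mathcal U$ in place of maximizing it. For least squares over several standard sets they obtained ridge regression. Their calculation is possible because the squared loss depends on only two moments of $\mathcal U$. They ask how far the formulation extends, for instance to problems with constraints.

Two questions arise once we leave least squares. The first is how requirements combine. If each of $m$ requirements holds on all of $\mathcal U$, then so does their conjunction. Under averaging, requirement $i$ holds on a share $p_i$ of $\mathcal U$, and the union bound says nothing once $\sum_i(1-p_i)\ge1$. The second question is how to evaluate the average. A general loss has no closed form, so $\mathcal U$ must be replaced by finitely many scenarios, and we need to know how many.

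Both questions have been studied extensively for Gaussian perturbations. There, symmetric convex requirements hold jointly with probability at least $\prod_i p_i$, and the number of scenarios is governed by the probability of a small centered ball. The proofs rely on Gaussian structure. For the uniform measure on the diamond uncertainty set, the product bound already fails by a factor exponential in the dimension.

In this work, we show that both principles hold for all log-concave measures once the tolerances are enlarged by a universal constant.

### 1.1 Related Literature

#### 1.1.1 Correlation Inequalities

Khatri (1967) and Šidák (1967) proved the Gaussian product bound for slabs. Schechtman, Schlumprecht and Zinn (1998) proved it for two symmetric convex sets with a dilation by $\sqrt2$, and Royen (2014) removed the dilation. Nakamura and Tsuji (2025) treated centered non-symmetric sets. Milman, Nakamura and Tsuji (2025) strengthened the inequality by a factor involving the Minkowski sum. Eskenazis, Nayar and Tkocz (2018) extended it to certain Gaussian mixtures. We know of no earlier dimension-free inequality of this kind for general convex sets under general log-concave measures.

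#### 1.1.2 Scenario Reduction and Small Balls

Choosing scenarios for Lipschitz losses is the optimal quantization problem (Pflug 2001). Its classical theory lets the number of scenarios grow in a fixed dimension (Graf and Luschgy 2000). For Gaussian measures, Dereich, Fehringer, Matoussi and Scheutzow (2003) related the asymptotic quantization error to small ball probabilities, and Dereich and Lifshits (2005) studied randomly centered balls. Our bounds are not asymptotic, and they hold for every convex uncertainty set.

#### 1.1.3 Entropy and Resampling

Our proof uses several existing ideas.

- Redrawing a variable from its posterior drives the Bayesian proofs of the spread lemma (Mossel, Niles-Weed, Sun and Zadik 2025). Related Bayesian arguments give the majorizing measure theorem (Zadik 2026) and the Bernoulli theorem (Liu and Zadik 2026).
- Transport under an information constraint is studied by Bai, Wu and Özgür (2023) and Liu (2026).
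- Minimizing an entropy functional so that no conditioning can improve it is the strategy of Gowers, Green, Manners and Tao (2025).
- Adding the entropies of several roundings is the entropy method of discrepancy theory (Spencer 1985).

The closest recent work on general log-concave measures is that of Zhang (2026), who used relative entropy and mutual information to compare weak and strong moments.

### 1.2 Contributions

- We prove the correlation inequality, with dilation 10, for every even log-concave measure and any number of symmetric convex sets (Theorem 4).
- We prove a version with no symmetry assumption on the measure or the sets (Theorem 5).
- We show that the rate–distortion function and the small ball function of a log-concave measure agree up to a universal change of radius, in every norm (Theorem 3).
- We determine the optimal error of $N$ scenarios up to a universal factor (Theorem 6). We also bound the ridge penalty of an uncertainty set cut by many constraints (Corollary 4).

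### 1.3 Structure of the Paper

Section 2 recalls the tools we use. Section 3 defines scenario models and shows how they combine. Section 4 constructs models of small rate. Section 5 derives the correlation inequalities and their consequences for regression. Section 6 computes an example that limits the constants, and Section 7 concludes.

## 2 Brief Overview of Log-Concavity and Entropy

### 2.1 Log-Concave Measures

A *convex body* is a compact convex subset of $\mathbb R^d$ with nonempty interior. A set $K$ is *symmetric* if $K=-K$. We write $\sigma_K(\theta)=\sup_{z\in K}\langle\theta,z\rangle$.

A probability measure $\mu$ is *log-concave* if, for nonempty compact sets $P_w$ and finitely many positive weights $p_w$ summing to one,
$$\mu\Big(\sum_w p_wP_w\Big)\ge\prod_w\mu(P_w)^{p_w}.\tag{1}$$
The uniform measure on a convex body is log-concave. The class is closed under convolution, under linear maps, and under conditioning on convex sets.

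Unless stated otherwise, $\mu$ is log-concave with a density and compact support, $Z$ has law $\mu$, and $\bar z=\mathbb EZ$. Appendix A removes the density and support assumptions from the correlation inequalities.

Two further facts are needed only for Theorem 6. There is a universal $c_0\in(0,1]$ such that, for every symmetric convex set $K$ and every $s\ge1$,
$$\mu(sK)\ge\min\{\tfrac12,\ c_0s\,\mu(K)\},\qquad 1-\mu(sK)\le(1-\mu(K))^{(s+1)/2}.\tag{2}$$
The first is due to Latała (1999). The second is due to Lovász and Simonovits (1993) and Guédon (1999).

### 2.2 Entropy

We write $H$ for Shannon entropy, $D(\cdot\|\cdot)$ for relative entropy and $I$ for mutual information. We use the chain rule, data processing and Pinsker's inequality.

If $V=v$ with probability $p_v$, and $M$ has conditional laws $\nu_v$ and law $\nu$, then
$$\sum_vp_vD(\nu_v\|\mu)=I(V;M)+D(\nu\|\mu).\tag{3}$$
If $\nu(P)=1$, then
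$$D(\nu\|\mu)\ge-\log\mu(P),\tag{4}$$
with equality for $\nu=\mu(\cdot\mid P)$.

**Theorem 1** (McCann 1997). *Let $\nu_0,\nu_1$ have bounded densities with respect to $\mu$, and let $(Z_0,Z_1)$ be their optimal coupling for the quadratic cost. For $s\in[0,1]$, the law $\nu_s$ of $(1-s)Z_0+sZ_1$ satisfies*
$$D(\nu_s\|\mu)\le(1-s)D(\nu_0\|\mu)+sD(\nu_1\|\mu).$$

## 3 Scenario Models for Averaged Uncertainty

### 3.1 Characterization of Scenario Models

A scenario model replaces the perturbation by a nearby representative. Its cost is the information that the representative carries.

**Definition 1** (Scenario model). Let $K$ be a convex body with the origin in its interior. A *$K$-model* is a finite-valued random variable $W$, jointly distributed with $Z$, together with centers $c_w\in\mathbb R^d$ and radii $t_w>0$, such that
$$Z\in c_W+t_WK\quad\text{almost surely}.$$
Its *rate* is $I(W;Z)$. For $t>0$, let $R(t)$ be the infimum of the rate over models with $\mathbb Et_W\le t$. Let $R_\infty(t)$ be the infimum over models with all $t_w\le t$. Finally, let
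$$\varphi(t)=-\log\max_z\mu(z+tK).$$

**Lemma 1.** *The function $R$ is convex and nonincreasing on $(0,\infty)$, and it vanishes for large $t$. Moreover, $\varphi(t)\le R(t)\le R_\infty(t)<\infty$.*

*Proof.* Finitely many translates of $tK$ cover the support of $\mu$, and one suffices for large $t$. Choosing between two models by an independent coin, which is recorded in $W$, averages their rates and their mean radii. Hence $R$ is convex.

By (3) and (4), the rate of any model is at least $\mathbb E\varphi(t_W)$. The function $\varphi$ is nonincreasing, and it is convex by (1). Jensen's inequality gives $R\ge\varphi$. ∎

### 3.2 Connections to Correlation Inequalities

The Gaussian benchmark is the following.

**Theorem 2** (Royen 2014). *If $\gamma$ is a centered Gaussian measure and $K_1,\dots,K_m$ are closed symmetric convex sets, then $\gamma(\bigcap_iK_i)\ge\prod_i\gamma(K_i)$.*

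We do not use this theorem. Our route to intersections is that the rates of scenario models are subadditive.

**Lemma 2** (Combining models). *For $i=1,\dots,m$, suppose there is a $K_i$-model with rate $I_i$, mean center $\bar c_i$ and mean radius $\bar t_i$. Then*
$$\mu\Big(\bigcap_i(\bar c_i+\bar t_iK_i)\Big)\ge\exp\Big(-\sum_iI_i\Big).$$

*Proof.* Draw the variables $W_i$ independently given $Z$, and put $W=(W_1,\dots,W_m)$. Then
$$I(W;Z)=H(W)-\sum_iH(W_i\mid Z)\le\sum_iI_i.$$
For each value $w$ of probability $p_w>0$, the conditional law of $Z$ is supported in $P_w=\bigcap_i(c_{i,w_i}+t_{i,w_i}K_i)$. By (3) and (4),
$$\sum_wp_w\log\mu(P_w)\ge-I(W;Z).$$
Since each $K_i$ is convex, $\sum_wp_wP_w\subseteq\bar c_i+\bar t_iK_i$ for every $i$. Now apply (1). ∎

It remains to reverse the inequality $\varphi\le R$ at the price of a constant change of radius.

## 4 General Results over Uncertainty Sets

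### 4.1 Splittings and Resampling

In this subsection $K$ is any convex body with $\mu(K)>0$. Let $\rho=\mu(\cdot\mid K)$, and let $\bar y$ be its mean. Since $\rho$ has a density, $\bar y$ lies in the interior of $K$. We cut $\mu$ and $\rho$ into matching pieces, so that each piece of $\mu$ is not much wider than the corresponding piece of $\rho$.

**Definition 2** (Splitting). A *splitting* is a finite family of positive weights $p_v$ and probability measures $\mu_v,\rho_v$ with
$$\sum_vp_v\mu_v=\mu,\qquad\sum_vp_v\rho_v=\rho.$$
A *realization* is a triple $(V,Z,Y)$ in which $V=v$ with probability $p_v$ and, given $V=v$, the vectors $Z$ and $Y$ have laws $\mu_v$ and $\rho_v$. Their conditional coupling is arbitrary. Put
$$A=\sum_vp_vD(\mu_v\|\mu),\qquad B=\sum_vp_vD(\rho_v\|\mu),\qquad J=\inf I(V;20Z+Y),$$
where the infimum is over realizations.

All pieces have bounded densities with respect to $\mu$, so these quantities are finite. By (3), $A=I(V;Z)$.

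**Lemma 3.** *Every splitting satisfies $21J\le20A+B$.*

*Proof.* Couple each pair $\mu_v,\rho_v$ as in Theorem 1 with $s=1/21$, and apply (3) to $(20Z+Y)/21$. ∎

For $\delta\in(0,1)$, define
$$G=(21-\delta)A+B-21J,\qquad L_\delta=\frac{\log(3/\delta)}{20\log(1+\delta/32)}.$$
Lemma 3 gives
$$G\ge(1-\delta)A\ge0.\tag{5}$$
Let $G^*$ be the infimum of $G$ over all splittings. From $\log(1+x)\ge x/(1+x)$ we get
$$L_\delta\le\frac{32+\delta}{20\,\delta}\log\frac3\delta<\frac2\delta\log\frac3\delta,\qquad L_{3/5}<\frac92.\tag{6}$$

**Lemma 4** (Main lemma). *Let $L>L_\delta$ and $\varepsilon>0$. There is a $(K-\bar y)$-model with all radii equal to $L$, rate at most $G^*/(1-\delta)+\varepsilon$, and mean center within Euclidean distance $\varepsilon$ of $\bar z$.*

*Proof.* Fix $\eta>0$ and a splitting with $G\le G^*+\eta$. Let $z_v$ and $y_v$ be the means of $\mu_v$ and $\rho_v$, and put
$$P_v=z_v+L_\delta(K-y_v).$$
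We show that the expected Euclidean distance from $Z$ to $P_V$ tends to zero with $\eta$.

*Step 1: two profiles.* We have
$$\operatorname{dist}(z,P_v)=\max_{|\theta|\le1}\big\{\langle\theta,z-z_v\rangle-L_\delta\,\sigma_{K-y_v}(\theta)\big\}.$$
By maximizing over a fine net of the unit ball, choose a finite-valued function $\theta_0$ of $(V,Z)$ that attains this maximum up to $\eta$. Let $\pi_v$ be the law of $\theta_0$ given $V=v$. For $r\in[0,\infty]$, define
$$f(r)=\sup\{\mathbb E\langle\theta,Z-z_V\rangle:\ I(\theta;Z\mid V)\le r\},$$
$$g(r)=\sup\{\mathbb E\langle\theta,Y-y_V\rangle:\ I(\theta;Y\mid V)\le r\}.$$
In both suprema, $\theta$ has conditional law $\pi_v$ given $V=v$.

The functions $f$ and $g$ are nonnegative and nondecreasing, and they are constant for $r\ge H(\theta_0\mid V)$. Since $Y\in K$, we have $g(\infty)\le\mathbb E\,\sigma_{K-y_V}(\theta_0)$. Therefore
$$\mathbb E\operatorname{dist}(Z,P_V)\le\eta+f(\infty)-L_\delta\,g(\infty).\tag{7}$$

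*Step 2: refining the splitting.* Put $r_0=96\eta/\delta$ and let $r>r_0$. Take any joint law admissible for $f((1+\delta/32)r)$ and any joint law admissible for $g(\delta r/3)$. Conditioning on $(V,\theta)$ in each gives a new splitting, with weights $p_v\pi_v(\theta)$. By the chain rule, its quantities satisfy
$$A'\le A+(1+\delta/32)r,\qquad B'\le B+\delta r/3.$$
Since $G'\ge G^*\ge G-\eta$,
$$21(J'-J)\le\Big[(21-\delta)\Big(1+\frac\delta{32}\Big)+\frac\delta3\Big]r+\eta\le\Big(21-\frac\delta{96}\Big)r+\eta<21r.$$
So the new splitting has a realization in which $M=20Z+Y$ satisfies $I(V,\theta;M)<J+r$. Forgetting $\theta$ gives a realization of the original splitting, so $I(V;M)\ge J$. It follows that
$$I(\theta;M\mid V)<r.$$

*Step 3: resampling.* Draw $\theta'$ from the conditional law of $\theta$ given $(V,M)$, conditionally independently of the other variables. Then $(V,\theta',M)$ has the same law as $(V,\theta,M)$. Taking inner products with $M-20z_V-y_V$ gives
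$$20\,\mathbb E\langle\theta,Z-z_V\rangle+\mathbb E\langle\theta,Y-y_V\rangle=20\,\mathbb E\langle\theta',Z-z_V\rangle+\mathbb E\langle\theta',Y-y_V\rangle.$$
By data processing, $I(\theta';Z\mid V)$ and $I(\theta';Y\mid V)$ are both at most $I(\theta';M\mid V)<r$. The right side is thus at most $20f(r)+g(r)$. Taking suprema on the left, we obtain
$$20\big[f((1+\delta/32)r)-f(r)\big]\le g(r)-g(\delta r/3)\qquad(r>r_0).\tag{8}$$

*Step 4: summing over scales.* If $h$ is nondecreasing and eventually constant, and $0<a<b$, then
$$\int_{r_0}^\infty[h(br)-h(ar)]\frac{dr}r=\int_{ar_0}^{br_0}[h(\infty)-h(u)]\frac{du}u.$$
Integrating (8) against $dr/r$ therefore gives
$$20\log(1+\delta/32)\,[f(\infty)-f(2r_0)]\le\log(3/\delta)\,g(\infty).$$
That is, $f(\infty)-L_\delta g(\infty)\le f(2r_0)$.

Let $d_\mu$ be the diameter of the support of $\mu$. The expectation defining $f$ vanishes when $\theta$ and $Z$ are conditionally independent given $V$. Pinsker's inequality thus gives $f(r)\le d_\mu\sqrt{2r}$. By (7),
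$$\mathbb E\operatorname{dist}(Z,P_V)\le\eta+2d_\mu\sqrt{96\eta/\delta}.\tag{9}$$

*Step 5: the model.* Put $c_v=z_v-L_\delta(y_v-\bar y)$. Then $P_v=c_v+L_\delta(K-\bar y)$ and $\mathbb Ec_V=\bar z$. The set $K-\bar y$ contains a ball about the origin, and $L>L_\delta$. By (9) and Markov's inequality, the event
$$\mathcal E=\{Z\notin c_V+L(K-\bar y)\}$$
has probability tending to zero with $\eta$.

Fix a finite cover of the support of $\mu$ by translates of $L(K-\bar y)$, independent of $\eta$. Outside $\mathcal E$, put $S=0$ and use the center $c_V$. On $\mathcal E$, let $S\ge1$ be the index of the first member of the cover that contains $Z$, and use the center of that member. Then $W=(V,S)$ is a model with all radii equal to $L$. By (5), its rate is at most
$$A+H(S)\le\frac{G^*+\eta}{1-\delta}+H(S).$$
As $\eta\to0$, we have $H(S)\to0$. All centers lie in a fixed bounded set, so the mean center tends to $\bar z$. ∎

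**Remark.** Inequality (8) compares increments of the two profiles. The increments telescope in Step 4, so neither the number of scales nor the dimension enters the bound.

### 4.2 Symmetric Sets

Now let $K$ be a symmetric convex body. The measure $\mu$ need not be even. Symmetry of $K$ lets us bound $J$ from below.

**Lemma 5.** *Let $W$ be a $K$-model, and let $\rho=\mu(\cdot\mid z+TK)$, where $\mu(z+TK)>0$. Consider the splitting with $V=W$, with $\mu_w$ the conditional law of $Z$, and with $\rho_w=\rho$. For each realization there is a $K$-model with the same weights, radii $t_w+T/10$, and rate at most $I(W;20Z+Y)$.*

*Proof.* Put $M=Z+Y/20$. Draw $W'$ from the conditional law of $W$ given $M$, conditionally independently of the other variables. The pair $(W',M)$ has the same law as $(W,M)$, so almost surely
$$M\in c_{W'}+z/20+(t_{W'}+T/20)K.$$
Since $Z=M-Y/20$ and $K=-K$, we get $Z\in c_{W'}+(t_{W'}+T/10)K$. Data processing gives $I(W';Z)\le I(W';M)=I(W;M)$. ∎

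**Theorem 3** (Covering theorem). *For every symmetric convex body $K$ and every $t>0$,*
$$R(10t)\le\varphi(t)\le R(t),\qquad R_\infty(90t)\le\varphi(t)\le R_\infty(t).$$

*Proof.* By Lemma 1 and scaling, it suffices to prove the left inequalities for $t=1$. Write $\varphi_1=\varphi(1)$. Let $\rho$ be $\mu$ conditioned on a heaviest translate of $K$, so that $D(\rho\|\mu)=\varphi_1$.

The function $R$ is continuous, satisfies $R(1)\ge\varphi_1$, and eventually vanishes. Let $t^*$ be the least $t\ge1$ with $R(t)=\varphi_1$. Take models of mean radius at most $t^*$ whose rates tend to $\varphi_1$. By Lemma 5, the associated splittings satisfy
$$A\to\varphi_1,\qquad B=\varphi_1,\qquad J\ge R(t^*+\tfrac1{10}).$$
With $\delta=3/5$, this gives
$$G^*\le\tfrac25\varphi_1+21\big[\varphi_1-R(t^*+\tfrac1{10})\big].$$
Apply Lemma 4 to the heaviest translate with $L=9/2$, which (6) permits. After shifting its centers, the resulting model is a $K$-model. Hence
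$$R(\tfrac92)\le R_\infty(\tfrac92)\le\varphi_1+\tfrac{105}2\big[\varphi_1-R(t^*+\tfrac1{10})\big].\tag{10}$$

Suppose that $t^*>9/2$. Then
$$\lambda=\frac{R(9/2)-\varphi_1}{t^*-9/2}>0,$$
and convexity of $R$ gives $\varphi_1-R(t^*+\frac1{10})\le\lambda/10$. By (10), $(t^*-\frac92)\lambda\le\frac{21}4\lambda$. In all cases, therefore, $t^*\le39/4$. This proves $R(10)\le\varphi_1$.

For the second bound, note that $R(t^*+\frac1{10})\ge R(10)\ge\varphi(10)$. So (10) implies
$$R_\infty(\tfrac92)-\varphi(10)\le54\,[\varphi_1-\varphi(10)].$$
Lemmas 3 and 5, applied with a heaviest translate of $10K$, give for every $t>0$
$$R_\infty(t+1)-\varphi(10)\le\tfrac{20}{21}\,[R_\infty(t)-\varphi(10)].$$
Apply this 85 times, starting at $t=9/2$. Since $(21/20)^{85}>54$, we obtain $R_\infty(90)\le\varphi_1$. ∎

**Corollary 1** (Typical centers). *For every symmetric convex body $K$,*
$$\mathbb E\log\mu(Z+180K)\ge\log\max_z\mu(z+K).$$

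*Proof.* In a model with radii at most 90, we have $c_W+90K\subseteq Z+180K$. By (3) and (4), the rate is at least $-\mathbb E\log\mu(c_W+90K)$. Now use $R_\infty(90)\le\varphi(1)$. ∎

**Remark.** For a fixed measure and a shrinking set $K$, Corollary 1 says that the differential entropy exceeds minus the logarithm of the maximal density by at most a constant times $d$. The sharp constant in that limit is one (Bobkov and Madiman 2011). Corollary 1 extends this comparison to every norm and every resolution.

### 4.3 Non-Symmetric Sets

Without symmetry Lemma 5 is unavailable, but the trivial splitting is nearly as effective.

**Corollary 2.** *Let $K$ be a convex body with $\mu(K)>0$ and conditional mean $\bar y$. Let $\delta\in(0,1)$, $L>L_\delta$ and $\varepsilon>0$. There is a $(K-\bar y)$-model with radii $L$, mean center within $\varepsilon$ of $\bar z$, and rate at most*
$$\frac{-\log\mu(K)}{1-\delta}+\varepsilon.$$

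*Proof.* The splitting with one piece has $A=J=0$ and $B=-\log\mu(K)$. Apply Lemma 4. ∎

## 5 Correlation Inequalities and Linear Regression

### 5.1 Correlation Inequalities

**Theorem 4** (Symmetric correlation inequality). *Let $\mu$ be any even log-concave probability measure on $\mathbb R^d$, and let $K_1,\dots,K_m$ be closed symmetric convex sets. Then*
$$\mu\Big(10\bigcap_{i=1}^mK_i\Big)\ge\prod_{i=1}^m\mu(K_i).$$

*Proof.* By Appendix A, we may assume that $\mu$ has a density and compact support and that the $K_i$ are convex bodies. Fix $\varepsilon>0$. Theorem 3 gives $K_i$-models with mean radius at most 10 and rate at most $-\log\mu(K_i)+\varepsilon$. By Lemma 2, the set $P=\bigcap_i(\bar c_i+10K_i)$ satisfies
$$\mu(P)\ge e^{-m\varepsilon}\prod_i\mu(K_i).$$
Each $K_i$ is symmetric, so $\frac12(P-P)\subseteq10\bigcap_iK_i$. Since $\mu$ is even, (1) gives $\mu(\frac12(P-P))\ge\mu(P)$. Let $\varepsilon\to0$. ∎

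Log-concavity is preserved by conditioning on convex sets, so the inequality strengthens itself.

**Corollary 3.** *Let $\mu$ and the $K_i$ be as in Theorem 4.*

*(a) If $K_0$ is the closed convex hull of $\bigcup_iK_i$, then*
$$\mu(K_0)^{m-1}\,\mu\Big(10\bigcap_iK_i\Big)\ge\prod_i\mu(K_i).$$

*(b) If $g_1,\dots,g_m\ge0$ have closed symmetric convex superlevel sets, then*
$$\mathbb E\prod_ig_i(Z/10)\ge\prod_i\mathbb E\,g_i(Z).$$

*Proof.* For (a), we may assume $\mu(K_0)>0$, and we apply Theorem 4 to $\mu(\cdot\mid K_0)$. For (b), apply Theorem 4 to the sets $\{g_i\ge s_i\}$ and integrate over $s_1,\dots,s_m>0$. ∎

**Theorem 5** (Non-symmetric correlation inequality). *Let $\mu$ be any log-concave probability measure, with mean $\bar z$. Let $K_1,\dots,K_m$ be closed convex sets of positive measure, and let $\bar y_i$ be the mean of $\mu(\cdot\mid K_i)$. For $\delta\in(0,1)$ and $C_\delta=\frac2\delta\log\frac3\delta$,*
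$$\mu\Big(\bar z+C_\delta\bigcap_{i=1}^m(K_i-\bar y_i)\Big)^{1-\delta}\ge\prod_{i=1}^m\mu(K_i).$$

*Proof.* First suppose that $\mu$ has a density and compact support and that the $K_i$ are convex bodies. Let $L_\delta<L<L'$. Corollary 2 and Lemma 2 give points $\bar c_i$ within $\varepsilon$ of $\bar z$ such that
$$\mu\Big(\bigcap_i\big(\bar c_i+L(K_i-\bar y_i)\big)\Big)\ge e^{-m\varepsilon}\prod_i\mu(K_i)^{1/(1-\delta)}.$$
Each $K_i-\bar y_i$ contains a ball about the origin. For small $\varepsilon$, the intersection therefore lies in $\bar z+L'\bigcap_i(K_i-\bar y_i)$. Letting $\varepsilon\to0$ proves the inequality for every dilation $L'>L_\delta$. By (6) we may take $L'<C_\delta$, and Appendix A then gives the general case. ∎

### 5.2 Problem Setting for Regression

Let $\boldsymbol X\in\mathbb R^{n\times k}$ be a data matrix and $\boldsymbol y\in\mathbb R^n$ a response. Let the perturbation $\boldsymbol\Delta$ be uniform on a convex body $\mathcal U\subset\mathbb R^{n\times k}$. For a loss $\ell$, the averaged problem is
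$$\min_{\boldsymbol\beta}\ \mathbb E\,\ell\big(\boldsymbol y-(\boldsymbol X+\boldsymbol\Delta)\boldsymbol\beta\big).\tag{11}$$

Theorem 4 shows how stability requirements combine. If $\mathcal U$ is symmetric, then for any models $\boldsymbol\beta_i$, seminorms $\|\cdot\|_{(i)}$ and tolerances $r_i\ge0$,
$$\mathbb P\big(\|\boldsymbol{\Delta\beta}_i\|_{(i)}\le10r_i\text{ for all }i\big)\ge\prod_i\mathbb P\big(\|\boldsymbol{\Delta\beta}_i\|_{(i)}\le r_i\big).$$

### 5.3 The Number of Scenarios

Fix a norm with unit ball $K$. Define the optimal error of $N$ scenarios by
$$e_N=\inf_{z_j,\,p_j}\ \sup_h\Big|\mathbb Eh(Z)-\sum_{j=1}^Np_jh(z_j)\Big|,$$
where $(p_j)$ is a probability vector and $h$ is 1-Lipschitz in this norm. For example, suppose that $\ell$ is 1-Lipschitz in the Euclidean norm and $\|\boldsymbol\beta\|_2\le1$. Then the integrand of (11) is 1-Lipschitz in the spectral norm of $\boldsymbol\Delta$.

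**Theorem 6** (Optimal scenario error). *For $N\ge1$, let $r_N$ be the smallest radius of a ball of $\mu$-measure at least $1/(2N)$. Then*
$$\tfrac12r_N\le e_N\le Cr_N,$$
*where $C$ is a universal constant.*

*Proof.* All distances in this proof are in the given norm. We have
$$e_N=\inf_{|S|\le N}\mathbb E\operatorname{dist}(Z,S).$$
One inequality follows by sending $Z$ to its nearest point of $S$, and the other by taking $h=\operatorname{dist}(\cdot,S)$.

By Markov's inequality, the balls of radius $2\,\mathbb E\operatorname{dist}(Z,S)$ about the points of $S$ cover at least half of the mass. One of them has measure at least $1/(2N)$, which proves the lower bound.

For the upper bound, let $Z'$ be an independent copy of $Z$. The law $\nu$ of $\xi=Z-Z'$ is even and log-concave. Put $r=180r_N$. Corollary 1 and Jensen's inequality give
$$\nu(rK)=\mathbb E\,\mu(Z'+rK)\ge\frac1{2N}.$$
For any set $S$, some translate $z'+S$ satisfies $\mathbb E\operatorname{dist}(Z,z'+S)\le\mathbb E\operatorname{dist}(\xi,S)$. It therefore suffices to choose scenarios for $\xi$.

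For $j\ge1$, put $s_j=2^{j+1}r/c_0$. By (2), $\nu(s_jK)\ge\min\{1/2,\,2^j/N\}$. We construct a symmetric convex set $P_j$ with $\nu(P_j)\ge1/e$, and a finite set $S_j$ within distance $360s_j$ of every point of $P_j$.

If $2^j>N/2$, take $P_j=s_jK$ and $S_j=\{0\}$. Otherwise, put
$$F(x)=-\log\nu(x+180s_jK),\qquad P_j=\{F\le\log(N/2^j)\}.$$
The function $F$ is even and convex, and Corollary 1 gives $\mathbb EF(\xi)\le\log(N/2^j)$. The distribution function $\Phi$ of $F(\xi)$ is log-concave by (1). Also $\mathbb P(\Phi(F(\xi))\le u)\le u$ for $u\in[0,1]$. Hence
$$\log\nu(P_j)\ge\log\Phi(\mathbb EF(\xi))\ge\mathbb E\log\Phi(F(\xi))\ge-1.$$
Let $S_j$ be a maximal subset of $P_j$ with pairwise distances greater than $360s_j$. The balls of radius $180s_j$ about its points are disjoint, and each has measure at least $2^j/N$. So $|S_j|\le N/2^j$.

Let $S=\bigcup_j2^jS_j$. The finitely many indices with $2^j\le N/2$ contribute fewer than $N$ points in total, and the others contribute only the origin. Thus $|S|\le N$.

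If $\xi\in2^jP_j$, then $\operatorname{dist}(\xi,S)\le720\cdot4^jr/c_0$. By (2), $\mathbb P(\xi\notin2^jP_j)\le(1-1/e)^{2^{j-1}}$. Splitting according to the first $j$ with $\xi\in2^jP_j$ gives
$$\mathbb E\operatorname{dist}(\xi,S)\le\frac{720\,r}{c_0}\Big(4+\sum_{j\ge1}4^{j+1}(1-1/e)^{2^{j-1}}\Big)\le Cr_N.\qquad∎$$

### 5.4 Ridge Strength under Side Constraints

For the squared loss and a symmetric set $\mathcal U$, the objective of (11) equals
$$\|\boldsymbol y-\boldsymbol{X\beta}\|_2^2+\boldsymbol\beta^\top\boldsymbol\Lambda\boldsymbol\beta,\qquad\boldsymbol\Lambda=\mathbb E\,\boldsymbol\Delta^\top\boldsymbol\Delta.$$
When $\boldsymbol\Lambda$ is a multiple of the identity, $(\det\boldsymbol\Lambda)^{1/k}$ is the ridge strength. The next bound treats any number of side constraints, one at a time.

**Corollary 4.** *Let $\mathcal U_0\subset\mathbb R^{n\times k}$ be a symmetric convex body. Let $K_1,\dots,K_m$ be closed symmetric convex sets, where $K_i$ contains a share $p_i>0$ of the volume of $\mathcal U_0$. For $\mathcal U=\mathcal U_0\cap\bigcap_iK_i$,*
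$$(\det\boldsymbol\Lambda)^{1/k}\ge\frac n{200\pi e}\Big(\operatorname{vol}(\mathcal U_0)\prod_ip_i\Big)^{2/(nk)}.$$

*Proof.* Since $\mathcal U_0\cap10\bigcap_iK_i\subseteq10\,\mathcal U$, Theorem 4 gives
$$\operatorname{vol}(\mathcal U)\ge10^{-nk}\operatorname{vol}(\mathcal U_0)\prod_ip_i.$$
Compare $\boldsymbol\Delta$ with a matrix whose rows are independent centered Gaussians of covariance $\boldsymbol\Lambda/n$. Nonnegativity of relative entropy gives $\log\operatorname{vol}(\mathcal U)\le\frac n2\log\det(2\pi e\boldsymbol\Lambda/n)$. Combining the two bounds proves the claim. ∎

## 6 An Exact Computation

The diamond uncertainty set shows that the form of Theorem 4 cannot be improved. Let $\mu$ be uniform on $\{z\in\mathbb R^d:\|z\|_1\le1\}$, and let $K_i=\{|z_i|\le s\}$ for $i=1,\dots,d$. For a fixed dilation $C$ and small $s$,
$$\mu(K_i)=1-(1-s)^d,\qquad\mu\Big(C\bigcap_iK_i\Big)=d!\,(Cs)^d.$$
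As $s\to0$, the product bound forces $C\ge d/(d!)^{1/d}$, which tends to $e$. The best universal dilation therefore lies in $[e,10]$.

The exponent is optimal as well. Since $\mu(CK_1)/\mu(K_1)\to C$ as $s\to0$, no fixed dilation gives $\mu(CK_1)\ge\mu(K_1)^\alpha$ with $\alpha<1$.

## 7 Conclusions

We have shown that two Gaussian principles hold for averaged uncertainty over arbitrary convex sets, and for log-concave measures in general. Under an even measure, symmetric convex requirements combine at least as well as independent ones once their tolerances are multiplied by 10. The mass of the heaviest ball determines the number of scenarios needed for a given accuracy, up to a universal factor in that accuracy.

Three questions remain open. We do not know whether the best dilation in Theorem 4 is $e$. We do not know whether Theorem 5 holds with exponent exactly one. Finally, our scenario models come from a variational argument, and we give no efficient algorithm for computing them.

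## References

- Bai, Y., Wu, X. and Özgür, A. (2023). Information constrained optimal transport: from Talagrand, to Marton, to Cover. *IEEE Trans. Inform. Theory* 69.
- Bertsimas, D. and Ma, Y. (2023). Robust regression over averaged uncertainty. arXiv:2311.06960.
- Bobkov, S. and Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* 57.
- Borell, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.* 6.
- Dereich, S., Fehringer, F., Matoussi, A. and Scheutzow, M. (2003). On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. *J. Theoret. Probab.* 16.
- Dereich, S. and Lifshits, M. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.* 33.
- Eskenazis, A., Nayar, P. and Tkocz, T. (2018). Gaussian mixtures: entropy and geometric inequalities. *Ann. Probab.* 46.
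- Gowers, W. T., Green, B., Manners, F. and Tao, T. (2025). On a conjecture of Marton. *Ann. of Math.* 201.
- Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.
- Guédon, O. (1999). Kahane–Khinchine type inequalities for negative exponent. *Mathematika* 46.
- Khatri, C. G. (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. *Ann. Math. Statist.* 38.
- Latała, R. (1999). On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, MSRI Publ. 34.
- Liu, J. (2026). Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061.
- Liu, J. and Zadik, I. (2026). A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.
- Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.
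- McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* 128.
- Milman, E., Nakamura, S. and Tsuji, H. (2025). The Gaussian conjugate Rogers–Shephard inequality. Preprint.
- Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2025). A Bayesian proof of the spread lemma. *Random Structures Algorithms* 66.
- Nakamura, S. and Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. Preprint.
- Pflug, G. Ch. (2001). Scenario tree generation for multiperiod financial optimization by optimal discretization. *Math. Program.* 89.
- Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.
- Schechtman, G., Schlumprecht, T. and Zinn, J. (1998). On the Gaussian measure of the intersection. *Ann. Probab.* 26.
- Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.
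- Spencer, J. (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289.
- Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
- Zhang, H. (2026). Weak and strong moments of log-concave measures. arXiv:2611.18867.

## Appendix

### A Reduction to Compact Support in Theorems 4 and 5

A log-concave probability measure has a density on the affine hull of its support (Borell 1975), and it has finite moments. We work in that affine hull, which is a linear subspace when $\mu$ is even. The case of a point mass is trivial. We may also assume that every $\mu(K_i)$ is positive, so that each $K_i$ has nonempty interior.

Let $B_s$ be the Euclidean ball of radius $s$ about the origin. For large $s$, apply the compact case to $\mu_s=\mu(\cdot\mid B_s)$ and the convex bodies $K_i\cap B_s$. Since $\mu_s\to\mu$ in total variation, Theorem 4 follows as $s\to\infty$.

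For Theorem 5, apply the compact case with a dilation $L'\in(L_\delta,C_\delta)$. The truncated means $\bar z_s$ and $\bar y_{i,s}$ converge to $\bar z$ and $\bar y_i$. Each $\bar y_i$ is an interior point of $K_i$. Hence, for large $s$ and every $i$,
$$\bar z_s+L'\big((K_i\cap B_s)-\bar y_{i,s}\big)\subseteq\bar z+C_\delta(K_i-\bar y_i).$$
Letting $s\to\infty$ completes the proof. ∎
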